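# A GAP-ETH-TIGHT EXPONENT FOR DISCRETE $k$-MEDIAN IN FIXED DIMENSION ON ZIPFIAN COSTS WITH $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clustering instance is Zipfian with exponent $p>1$ if its $i$-th most expensive optimal cluster has cost proportional to $i^{-p}$, up to a constant factor. In fixed dimension $d\ge2$, such $k$-median instances can be $(1+\varepsilon)$-approximated in time $n^{\mathcal O(\varepsilon^{-1/(p-1)}+1/\varepsilon)}$ by using the skew, or in time $2^{\tilde{\mathcal O}(\varepsilon^{-(d-1)})}\mathrm{poly}(n)$ by using the geometry. We ask how far these bounds can be improved. Assuming Gap-ETH, we prove that discrete $(k,z)$-clustering on Zipfian instances needs time $2^{\Omega(\varepsilon^{-\alpha})}$, where
$$\alpha=\frac{d-1}{1+d(p-1)},$$
for all $z\ge1$ and $p>1$. For $k$-median with $1<p\le2$, we match this with a deterministic $2^{\tilde{\mathcal O}(\varepsilon^{-\alpha})}\mathrm{poly}(n)$-time algorithm. For $d\ge3$ and large $p$, a second construction gives a strictly stronger lower bound, so the formula cannot be tight for all $p$.

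## 1 INTRODUCTION

Center-based clustering summarizes a data set $X$ by $k$ representatives. In $(k,z)$-clustering, each point pays the $z$-th power of its distance to the nearest center, so $z=1$ gives $k$-median and $z=2$ gives $k$-means. The discrete version takes its centers from a given set $T$. The continuous version may place them anywhere.

These problems are APX-hard, but two different restrictions are known to allow approximation schemes. One is low dimension. Cohen-Addad et al. (2026) approximate $k$-median and $k$-means in $\mathbb R^d$ in time $2^{\tilde{\mathcal O}(\varepsilon^{-(d-1)})}n\,\mathrm{polylog}(n)$. They also show that, under Gap-ETH, the exponent $d-1$ is optimal for the discrete problems.

The other restriction is skew. The paper *Clustering on Skewed Cost Distributions* [SCD] enumerates the centers of the $s$ most expensive clusters and finds the others by local search, in time $(nk/\varepsilon)^{\mathcal O(s+1/\varepsilon)}$. Its main application is to Zipfian costs, where $s=\mathcal O(\varepsilon^{-1/(p-1)})$ suffices for $k$-median. Appendix A reviews further related work.

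The running times in [SCD] are stated for constant $d$, where both restrictions hold at once. The right dependence on $\varepsilon$ in that setting was open. For discrete $k$-median with $1<p\le2$ we determine its exponent, which is smaller than either restriction gives alone.

### 1.1 OUR CONTRIBUTIONS

We call an instance $(p,\gamma)$-Zipfian if its sorted optimal cluster costs follow $i^{-p}$ up to a factor $\gamma$. As in [SCD], coordinates are polynomially bounded integers. All our exponents have the form $1/(p-1+\beta)$. The value $\beta=0$ corresponds to enumerating every center outside a tail of relative cost $\varepsilon$, so $\beta$ measures what geometry adds to skew.

**Theorem 1.1.** *Assume Gap-ETH. Fix $d\ge2$, $z\ge1$, $p>1$ and $\gamma\ge5\cdot2^p(d+1)^z$. Let*
$$\text{(a)}\quad\beta=\frac p{d-1},\qquad\text{or, if } d\ge3,\qquad\text{(b)}\quad\beta=\frac2{\lfloor(d-1)/2\rfloor}.$$
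*There is a constant $c>0$ such that no algorithm, given $\varepsilon$ and a $(p,\gamma)$-Zipfian instance of discrete $(k,z)$-clustering in $\mathbb R^d$, returns a $(1+\varepsilon)$-approximation in time $2^{c\,\varepsilon^{-1/(p-1+\beta)}}\mathrm{poly}(n)$. This holds even for $n\le\mathrm{poly}(1/\varepsilon)$.*

By the last sentence, the theorem also bounds the exponent of $n$ in running times like those of [SCD], up to a factor $\mathcal O(\log(1/\varepsilon))$.

**Theorem 1.2.** *Fix $d\ge2$, $p>1$ and $\gamma\ge1$, and let $\beta=\min\{p,2\}/(d-1)$. There is a deterministic algorithm that returns a $(1+\varepsilon)$-approximation for $(p,\gamma)$-Zipfian instances of discrete or continuous $k$-median in $\mathbb R^d$ in time $2^{\tilde{\mathcal O}(\varepsilon^{-1/(p-1+\beta)})}\mathrm{poly}(n)$.*

For discrete $k$-median with $1<p\le2$, both theorems give the exponent $\frac{d-1}{1+d(p-1)}$. It tends to $d-1$ as $p\to1$, and to $1/(p-1)$ as $d\to\infty$.

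Table 1: Power of $1/\varepsilon$ in the exponent of the running time for discrete $k$-median

| $d$ | $p$ | [SCD] | Cohen-Addad et al. (2026) | This paper (tight under Gap-ETH) |
|---|---|---|---|---|
| 2 | 3/2 | 2 | 1 | 1/2 |
| 2 | 2 | 1 | 1 | 1/3 |
| 3 | 3/2 | 2 | 2 | 4/5 |
| 3 | 2 | 1 | 2 | 1/2 |

For $p>2$ our bounds do not meet. They do show that for $k$-median and $d\ge3$, the best possible $\beta$ is $\Theta(1/d)$ uniformly in $p$. In odd dimension, (b) is stronger than (a) once $p>4$.

We prove no matching algorithm for $z>1$, and no lower bound for the continuous problem or for $k$-medoids. The polynomial factor in Theorem 1.2 has degree depending on $d$, so the improvement concerns $\varepsilon$ only.

The main ideas are as follows. All proofs are in the appendices.

**Hardness among the cheap clusters.** We encode a vertex cover instance in $b$ clusters of constant cost. We then add $b$ remote clusters of costs $(b/i)^p$, which have only one potential center each. The result is Zipfian, and the hardness depends on how much an uncovered edge costs. A grid drawing uses many centers and charges a constant per uncovered edge. A drawing on a flat and a sphere uses only linearly many centers but charges less.

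**Protecting centers by rank and position.** The algorithm cuts space recursively and lets connections cross the cuts through about $s=m^{d-1}$ portals. The center of rank $i$ becomes an extra portal when it lies within an $s/i$ fraction of the box length from the cut. Since $\sum_{i\le m^d}s/i=\mathcal O(s\log m)$, about $s$ extra portals help $m^d$ clusters. Enumeration helps only $s$ clusters at that price.

**Quadratic detours.** Connections that are not protected are long compared with the portal spacing, unless their rank exceeds $m^d$. We move them sideways, which increases their length only to second order. The total error is then dominated by ranks near $m^d$ if $p<2$, and by ranks near $s$ if $p>2$.

## 2 PRELIMINARIES

The dimension $d$ and the rational numbers $z,p,\gamma$ are fixed, and hidden constants may depend on them. The notation $\tilde{\mathcal O}$ hides powers of $\log(1/\varepsilon)$, where $\varepsilon\le1/2$.

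An instance consists of a multiset $X\subset[\Delta]^d$ of $n$ clients, a set $T\subset[\Delta]^d$ of potential centers, and $k\le|T|$, with $\Delta=\mathrm{poly}(n)$. A solution is a set $\mathcal P\subset T$ of at most $k$ centers, and $\mathrm{Cost}(X,\mathcal P)=\sum_{x\in X}\mathrm{dist}(x,\mathcal P)^z$. The optimal cost is $\mathrm{OPT}$. A *clustering* is a list $c_1,\dots,c_k$ of centers with an assignment of the clients to them. We write $w_i$ for the cost of the clients assigned to $c_i$.

**Definition 2.1** (Zipfian instance). *An instance is $(p,\gamma)$-Zipfian if some optimal clustering satisfies $w_1\ge\dots\ge w_k$ and $\gamma_1i^{-p}\le w_i\le\gamma_2i^{-p}$ for all $i$, where $0<\gamma_1\le\gamma_2\le\gamma\gamma_1$.*

This is Definition 2.2 of [SCD], written so that it does not depend on the unit of length.

**Hypothesis 2.2** (Gap-ETH; Dinur, 2016; Manurangsi & Raghavendra, 2017). *There are constants $\xi,\delta,D>0$ for which no $\mathcal O(2^{\xi M})$-time algorithm solves the following problem. Given a 3-CNF formula with $M$ clauses and at most $D$ occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $\delta M$ clauses.*

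The randomized form of the hypothesis gives Theorem 1.1 for randomized algorithms.

We write $\tau(G)$ for the minimum size of a vertex cover. A graph is *subcubic* if all its degrees lie in $\{1,2,3\}$.

## 3 CONSTRUCTION FOR HARD ZIPFIAN INSTANCES

### 3.1 DRAWINGS WITH A MARGIN

We represent vertices by potential centers and edges by clients.

**Definition 3.1** (Drawing). *A drawing of $G=(V,E)$ with margin $\mu\in(0,1]$ consists of points $f_v,x_e\in\mathbb R^d$ and radii $r_e\in[1,d+1]$, for $v\in V$ and $e\in E$. They must satisfy $\|x_e-f_v\|=r_e$ if $v\in e$, and $\|x_e-f_v\|\ge r_e+\mu$ otherwise.*

**Lemma 3.2.** *Given a subcubic graph $G$ with $M$ vertices, one can compute in polynomial time a subcubic graph $G'$ with at least $M$ vertices, the number $\tau(G')-\tau(G)\ge0$, and a drawing of $G'$ with polynomially bounded coordinates. Either of the following can be arranged:*

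*(a) $G'$ has $\mathcal O(M^{d/(d-1)})$ vertices and the margin is $1/5$.*

*(b) If $d\ge3$, then $G'$ has $\mathcal O(M)$ vertices and the margin is $\Omega(M^{-2/q})$, where $q=\lfloor(d-1)/2\rfloor$.*

Irrational numbers are computed to whatever inverse-polynomial precision is needed.

### 3.2 PADDING TO A ZIPFIAN DISTRIBUTION

**Lemma 3.3.** *Let $G=(V,E)$ be subcubic and $1\le b\le\tau(G)$. Suppose we are given a drawing of $G$ with margin $\mu$, where $1/\mu$ and all coordinates are bounded by $\mathrm{poly}(|V|)$. In polynomial time one can construct an instance with $n=|E|+b$ and $k=2b$, and a number $W=\mathcal O(|V|^p)$, such that in a suitable unit of length:*

*(i) Every solution costs at least $W+\mu(\tau(G)-b)-\mu/4$.*

*(ii) If $\tau(G)=b$, then $\mathrm{OPT}\le W+\mu/4$. Moreover, every optimal clustering, sorted by cost, satisfies Definition 2.1 with $\gamma=5\cdot2^p(d+1)^z$.*

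Theorem 1.1 follows by combining the two lemmas.

## 4 RANK-SENSITIVE PORTALS FOR $k$-MEDIAN

In Sections 4 and 5 we take $z=1$, a power of two $m\ge8$, and $\eta\in(0,1/2]$.

A *box* is a product of intervals with endpoints in $\mathbb Z+\frac12$, contained in the *root* $[\frac12,\Delta+\frac12]^d$. Let $\ell(Q)$ be the longest side length of a box $Q$, and $o_Q$ its midpoint. If $\ell(Q)\ge2$, an *admissible cut* is a hyperplane perpendicular to the first longest side that divides it into two integer lengths, each at least $\ell(Q)/4$. There are at least $\lfloor\ell(Q)/2\rfloor\ge\ell(Q)/3$ admissible cuts.

A *split tree* divides the root by admissible cuts until only unit cubes remain. Each cut shortens a longest side by at least a quarter. Hence, along a root-to-leaf path,
$$\ell\text{ never increases, and it falls to at most }\tfrac34\text{ of its value within }d\text{ steps.}\tag{1}$$
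Such a path therefore has at most $H=d\lceil\log_{4/3}\Delta\rceil+1$ boxes.

**Definition 4.1** (Route). *Suppose each box $Q$ of a split tree has a set $P_Q\subset\mathbb R^d$ of portals. For distinct lattice points $c,x$, their separating box is the smallest box of the tree containing both. Their path $Q_1,\dots,Q_t$ lists the boxes containing $c$ but not $x$ from the leaf upward, followed by those containing $x$ but not $c$ downward to the leaf. A route is a polygonal line $c,y_1,\dots,y_t,x$ with $y_j\in P_{Q_j}$.*

Portals need not lie in their boxes. The first lemma gives portals that do not depend on the clustering.

**Lemma 4.2.** *Every split tree has portal sets $P^0_Q$ of size $\mathcal O(m^{d-1}\log m)$ with the following property. Two lattice points at distance $\rho>0$ with separating box $R$ have a route of length $\rho+\mathcal O(\min\{h,h^2/\rho\})$, where $h=\ell(R)/m$.*

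The second lemma adapts the tree and the portals to a clustering. Write
$$w=\sum_{i}w_i,\qquad E_m=\frac1m\sum_{i>m^{d-1}}w_i\log\Big(1+\frac i{m^d}\Big).$$

**Lemma 4.3.** *For every clustering there are a split tree, portal sets $P_Q$, and a route to each client $x$ from its center, such that the following hold. Here $L_x$ is the length of the route, $R_x$ is the separating box, and clients located at their centers are omitted.*

*(i) $|P_Q|\le K$ for all $Q$, where $K=\mathcal O(m^{d-1}\log m\log(1/\eta))$.*

*(ii) $\sum_xL_x\le(1+\mathcal O(\eta))w+\mathcal O(E_m)$.*

*(iii) $L_x=\mathcal O(\ell(R_x))$ for every $x$, and $\sum_x\ell(R_x)\le18Hw$.*

## 5 PTAS FOR ZIPFIAN $k$-MEDIAN

The algorithm does not know the optimal clustering, so it searches over both the cuts and the portals.

A *beacon* $(y,\lambda)$ asserts that some open center lies within distance $\lambda$ of $y$. For a set $B$ of beacons, let
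$$F_B(u)=\min_{(y,\lambda)\in B}\big(\|u-y\|+\lambda\big),\qquad F_\emptyset=\infty.$$
Set $\Lambda=\lceil24dH^2/\eta\rceil$ and $J=\lceil\log_2\Delta\rceil+J_0$, where $J_0$ is a sufficiently large constant. The beacons available to a box $Q$ are
$$U_Q=\big\{(o_Q+ga,\ gb):\ g\in\{2^0/\Lambda,\dots,2^J/\Lambda\},\ a\in\{-\Lambda,\dots,\Lambda\}^d,\ b\in\{0,\dots,\Lambda+d\}\big\}.$$

A *certificate* consists of a solution $\mathcal P$, a split tree, and sets $I_Q,O_Q\subset U_Q$ of size at most $K$ for each box of the tree. Both sets are empty at the root, and the following rules hold.

- **(R1)** If $Q$ is a leaf and $(y,\lambda)\in I_Q$, then $o_Q\in\mathcal P$ and $\lambda\ge\|y-o_Q\|$.
- **(R2)** If $Q$ has children $Q',Q''$ and $(y,\lambda)\in I_Q$, then $\lambda\ge F_{I_{Q'}\cup I_{Q''}}(y)$.
- **(R3)** If $Q$ has children $Q',Q''$ and $(y,\lambda)\in O_{Q'}\cup O_{Q''}$, then $\lambda\ge F_{O_Q\cup I_{Q'}\cup I_{Q''}}(y)$.

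A client $x$ in a leaf $Q$ is charged $0$ if $x\in\mathcal P$. Otherwise it is charged $F_{O_Q}(x)$, rounded up to a multiple of $1/\Lambda$. Algorithm 1 finds a certificate of least total charge.

---

**Algorithm 1** PORTALSEARCH$(X,T,k,m,\eta)$

**Require:** Clients $X$, potential centers $T$, budget $k$, parameters $m,\eta$
**Ensure:** A set $\mathcal P\subset T$ with $|\mathcal P|\le k$

1. **for** each box $Q$ by increasing volume, each $0\le j\le k$, and all $I,O\subset U_Q$ of size at most $K$ **do**
2. &emsp;**if** $Q$ is a unit cube **then** $\mathrm{val}[Q,j,I,O]\leftarrow$ the least charge of its clients, subject to (R1) and to opening at most $j$ points of $T\cap Q$
3. &emsp;**else** $\mathrm{val}[Q,j,I,O]\leftarrow\min\big(\mathrm{val}[Q',j',I',O']+\mathrm{val}[Q'',j-j',I'',O'']\big)$ over admissible cuts into $Q',Q''$, over $j'\le j$, and over beacon sets obeying (R2) and (R3)
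4. **return** the centers of a certificate attaining $\mathrm{val}[\text{root},k,\emptyset,\emptyset]$

---

The guarantee holds for every cost distribution. Theorem 1.2 follows by bounding $E_m$ for Zipfian costs.

**Theorem 5.1.** PORTALSEARCH *runs in time $2^{\mathcal O(m^{d-1}\log^3(m/\eta))}\mathrm{poly}(n,\Delta)$. For every $k$-median clustering with centers in $T$, its output satisfies*
$$\mathrm{Cost}(X,\mathcal P)\le(1+\mathcal O(\eta))\,w+\mathcal O(E_m).$$

## A RELATED WORK

**Lower bounds in fixed dimension.** Cohen-Addad et al. (2026) embed vertex cover in a grid, following de Berg et al. (2020), and place clients at edge midpoints. Lemma 3.2(a) is a version of their construction. We give a proof because we need control over every optimal cluster. Cohen-Addad et al. (2018) and Bai et al. (2026) use dense Voronoi adjacency in dimensions four and three to rule out fast exact algorithms. Lemma 3.2(b) has the same basis, but an approximation lower bound also needs a large margin. We obtain it by generalizing the classical line-and-circle example of a quadratic-size Voronoi diagram.

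**Portal methods.** Portal dynamic programs for $k$-median are due to Arora et al. (1998). They were refined by Kolliopoulos & Rao (2007) and Cohen-Addad et al. (2021; 2026). Letting the program choose its cuts goes back to Arora (1996). Kisfaludi-Bak et al. (2021) let the portals for TSP depend on the optimal tour. Our addition is the rule that makes a center a portal according to its cost rank and its distance from the cut.

**Second-order errors.** The fact that a sideways displacement costs only quadratically underlies Dudley's (1974) approximation of convex bodies and the Steiner spanners of Le & Solomon (2019). Lemma 4.2 adapts it to split trees.

## B HARD ZIPFIAN INSTANCES

This appendix proves Lemmas 3.2 and 3.3, and then Theorem 1.1.

*Splitting* a vertex $v$ replaces it by a path $v',u,v''$ and distributes its edges between $v'$ and $v''$. This raises $\tau$ by exactly one. Indeed, an old cover extends by replacing $v$ with $v',v''$, or by adding $u$ if it omits $v$. Conversely, a new cover either contains at least two of the three vertices, which we replace by $v$, or contains only $u$, which we delete.

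Subdividing an edge twice is a special case of splitting. Repeatedly splitting off two consecutive edges reduces all degrees to at most three and preserves planarity.

### B.1 THE GRID DRAWING

We use two published results.

**Theorem B.1** (Alon et al., 1994). *Place a pebble on every vertex of the mesh $[L]^{d-1}$. Any permutation of the pebbles can be carried out in $\mathcal O(L)$ rounds, each of which exchanges pebbles along the edges of a matching. The rounds can be found in polynomial time.*

**Theorem B.2** (Garey et al., 1976, crossover for vertex cover). *There is a plane graph $\Gamma$, with vertices $u,v,u',v'$ in this cyclic order on its outer face, that has the following property. Replacing two disjoint edges $aa',bb'$ of any graph by a copy of $\Gamma$ and the edges $au,a'u',bv,b'v'$ raises $\tau$ by exactly $13$.*

*Proof of Lemma 3.2(a).* Choose a multiple $L=\mathcal O(M^{1/(d-1)})$ of six with $L^{d-1}\ge3M$. Partition the mesh into consecutive triples along the first axis, and also into consecutive pairs. Give each vertex of $G$ its own triple, and place there one pebble for each incident edge. Give each edge its own pair, as the destination of its two pebbles. Fill the remaining positions with dummy pebbles and apply Theorem B.1.

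Use the $d$-th coordinate as time, so that each real pebble traces a wire. Attach the wires to their vertices before the first round, and join the two wires of each edge after the last round. This lays out $G$ in a cube of side $\mathcal O(L)$.

An exchange takes place in an axis-parallel unit square. In any one round, these squares are disjoint from each other and from the wires of resting pebbles. Wires cross only when two real pebbles are exchanged. At each crossing, subdivide both wires just before and just after the crossing, and apply Theorem B.2 inside the square. Then split vertices until all degrees are at most three.

Only finitely many local pictures occur: a vertex with its wires, a joined pair, a resting wire, and an exchange. Each is a plane graph of maximum degree three in an axis-parallel rectangle. We redraw each one, once and for all, along the lines of a sufficiently fine grid. We keep the points where the wires enter and leave, and touch the top and bottom of the rectangle only at those points. After scaling by a constant, all edges are internally disjoint paths in the lattice $\mathbb Z^d$.

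Make every lattice point on these paths a vertex. If a path has an even number of unit steps, also make the midpoint of one step a vertex. Every edge is now subdivided an even number of times. The resulting graph $G'$ is subcubic and has $\mathcal O(L^d)$ vertices, and each operation raised $\tau$ by a known amount.

Let $x_e$ be the midpoint of $e$. The closed ball with diameter $e$ meets the lattice lines only in $e$, so it contains no third vertex. Scale by four. All points are then integral and $r_e\in\{1,2\}$. Thus every vertex outside $e$ is at distance at least $\sqrt{r_e^2+1}\ge r_e+1/5$ from $x_e$. $\square$

### B.2 THE DRAWING ON A FLAT AND A SPHERE

*Proof of Lemma 3.2(b).* Obtain $G'$ by subdividing every edge twice, which raises $\tau$ by $|E(G)|$. The old vertices are now independent, and the new vertices induce a perfect matching.

We work in $\mathbb R^q\times\mathbb R^{q+1}\subset\mathbb R^d$. Take $h=\Theta(M^{-1/q})$ with a sufficiently small constant, so that in particular $h\le1/2$. Place the new vertices at distinct points $(u,0)$ with $u\in h\mathbb Z^q\cap[0,1]^q$, with matched vertices at distance $h$. Place the old vertices at points $(0,a)$, where the vectors $a$ have unit length and are pairwise at least $h$ apart. Such vectors come from lifting points of $h\mathbb Z^q$ to the upper hemisphere.

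For an edge between $(u,0)$ and $(0,a)$, put
$$t=\frac{1+\|u\|^2}2,\qquad x_e=(u,ta),\qquad r_e=t.$$
For any new vertex $(u',0)$ and any old vertex $(0,a')$,
$$\|x_e-(u',0)\|^2=t^2+\|u-u'\|^2,$$
$$\|x_e-(0,a')\|^2=\|u\|^2+t^2+1-2t\langle a,a'\rangle=t^2+t\|a-a'\|^2.$$
So both endpoints are at distance $r_e$. Since $t\ge1/2$, every other vertex is at squared distance at least $r_e^2+h^2/2$.

For an edge between $(u,0)$ and $(u',0)$, fix a unit vector $a_0$ and put
$$x_e=\Big(\frac{u+u'}2,\frac{a_0}4\Big),\qquad r_e^2=\frac{h^2}4+\frac1{16}.$$
Every other new vertex is at squared distance at least $r_e^2+h^2$. Every old vertex is at squared distance at least $9/16\ge r_e^2+h^2$.

After scaling by four, all radii lie in $[1,2q+2]\subset[1,d+1]$. The margin is therefore $\Omega(h^2)=\Omega(M^{-2/q})$. $\square$

### B.3 PADDING AND THE LOWER BOUND

*Proof of Lemma 3.3.* Take the $f_v$ as potential centers and the $x_e$ as clients. Let
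$$W=\sum_{e\in E}r_e^z+\sum_{i=1}^b(b/i)^p=\mathcal O(|V|^p).$$
For each $i\in[b]$, add a *pad*: one potential center and one client at distance $(b/i)^{p/z}$ from each other. Place each pad at distance at least $W+|V|+2$ from all other points. We first analyze this instance with real coordinates.

A solution that omits a pad center costs at least $W+|V|+2$. Any other solution opens at most $b$ vertices, so it leaves $j\ge\tau(G)-b$ edges uncovered. Since $(r_e+\mu)^z\ge r_e^z+\mu$, it costs at least $W+j\mu$. If $j=0$, it costs exactly $W$.

All coordinates are polynomially bounded. We can therefore round them to a grid of inverse-polynomial spacing while changing the cost of each client–center pair by at most $\mu/(4n)$. After translation and scaling, the instance lies in $[\Delta]^d$ with $\Delta=\mathrm{poly}(n)$. In the original unit, the cost of any solution or cluster has changed by at most $\mu/4$. This proves (i) and the bound on $\mathrm{OPT}$ in (ii).

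Now suppose $\tau(G)=b$. By the bounds above, every optimal solution consists of all pad centers and a minimum vertex cover. Each edge client is assigned to an endpoint, and each pad client to its pad. Every vertex of a minimum cover is the only cover vertex on some edge. Its cluster therefore has between one and three clients, and its cost before rounding lies in $[1,3(d+1)^z]$.

Let $\bar w_i$ be the $i$-th largest cluster cost before rounding. Every cluster costs at least one, and the pads cost $(b/i)^p$. Hence, for all $i\le2b$,
$$(b/i)^p\le\bar w_i\le\max\{(b/i)^p,\,3(d+1)^z\}\le3\cdot2^p(d+1)^z(b/i)^p.$$
Rounding multiplies each cluster cost by a factor in $[3/4,5/4]$, which gives the stated $\gamma$. $\square$

*Proof of Theorem 1.1.* Take a formula as in Hypothesis 2.2, with $\delta M\ge2$. Repeat literals if necessary so that each clause has three. Form a triangle for each clause, and join every two opposite occurrences of a variable.

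This graph has bounded degree. Its independence number is the largest number of simultaneously satisfiable clauses. So its cover number is $2M$ if the formula is satisfiable, and at least $2M+\delta M$ in the other case.

Split vertices to make the graph subcubic, and apply part (a) or (b) of Lemma 3.2. We obtain a drawn graph $G=(V,E)$ and a known number $b$, such that $\tau(G)=b$ in the first case and $\tau(G)\ge b+\delta M$ in the second. Apply Lemma 3.3. For the corresponding $\beta$, both drawings satisfy
$$\frac{\mu M}{|V|^p}=\Omega\big(M^{-(p-1+\beta)}\big).$$
We may thus choose $\varepsilon=\Theta(M^{-(p-1+\beta)})$ with $\varepsilon(W+1)\le\mu\delta M/4$. In particular, $n\le\mathrm{poly}(1/\varepsilon)$.

Run the supposed algorithm, and stop it if it exceeds its time bound. If the formula is satisfiable, the instance is $(p,\gamma)$-Zipfian, so the output costs at most
$$(1+\varepsilon)(W+\mu/4)\le W+\tfrac38\mu\delta M.$$
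In the other case, every solution costs at least $W+\frac78\mu\delta M$, whether or not the instance is Zipfian. Evaluating the output to inverse-polynomial precision distinguishes the cases. The total time is $2^{\mathcal O(cM)}\mathrm{poly}(M)$, which contradicts Hypothesis 2.2 when $c$ is small enough. $\square$

## C RANK-SENSITIVE PORTALS

### C.1 QUADRATIC DETOURS

*Proof of Lemma 4.2.* In this proof, powers of two may have negative exponents. For powers of two $g\le u$, let $\mathcal G(u,g)$ be the set of points of $g\mathbb Z^d$ that have some coordinate in $u\mathbb Z$. Along a segment of length $\sqrt d\,u$, some coordinate takes a value in $u\mathbb Z$. Rounding the other coordinates shows that
$$\text{every segment of length at least }\sqrt d\,u\text{ passes within }\sqrt d\,g\text{ of }\mathcal G(u,g).\tag{2}$$

Let $\hat\ell(Q)$ be the largest power of two not exceeding $\ell(Q)$. With $v=\hat\ell(Q)$, define
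$$P_Q^0=\bigcup_{u\in\{v/m,\,2v/m,\,4v/m,\,\dots,\,v\}}\big\{y\in\mathcal G(u,v/m):\ \mathrm{dist}(y,\partial Q)\le35\sqrt d\,u\big\}.$$
For each $u$, these points lie on the boundaries of $\mathcal O((v/u)^{d-1})$ cubes of the grid $u\mathbb Z^d$. Each such boundary holds $\mathcal O((um/v)^{d-1})$ of them. Hence $|P_Q^0|=\mathcal O(m^{d-1}\log m)$.

*Choosing the route.* Let $c,x$ be the two points. Let $u$ be the power of two with $\rho/(32\sqrt d)<u\le\rho/(16\sqrt d)$, and put $g=\min\{u,\hat\ell(R)/m\}$. Since $\rho\le\sqrt d\,\ell(R)$, we have $u\le\hat\ell(R)$. Therefore
$$u/m\le g\le\min\{\rho,h\}.\tag{3}$$

By (2), choose $y\in\mathcal G(u,g)$ within $\sqrt d\,g$ of the central subsegment of $cx$ of length $\rho/16$. For each power of two $v$ with $1\le v\le u$, choose $a_v\in\mathcal G(v,v/m)$ within $\sqrt d\,v/m$ of the part of $cx$ whose distance from $c$ lies in $[2\sqrt d\,v,3\sqrt d\,v]$. Choose $b_v$ in the same way, measuring from $x$.

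For a box $Q$ on the path, with $v=\hat\ell(Q)$, we use the following portal.

1. If $v\le u$, use $a_v$ when $c\in Q$, and $b_v$ when $x\in Q$. This point lies in $\mathcal G(v,v/m)$ and is within $5\sqrt d\,v$ of $\partial Q$.
2. If $u<v\le mu$, use $y$. Here $v/m\le g$, so $y\in\mathcal G(u,v/m)$. The segment $cx$ meets $\partial Q$, so $\mathrm{dist}(y,\partial Q)\le17\rho/16\le34\sqrt d\,u$.
3. If $v>mu$, use a point of $\mathcal G(v/m,v/m)=(v/m)\mathbb Z^d$ nearest to $y$. It is within $35\sqrt d\,v/m$ of $\partial Q$.

In each case the point belongs to $P^0_Q$.

*Bounding the length.* By (1), each value of $v$ occurs $\mathcal O(1)$ times on the path. Replacing all portals of the third kind by $y$ therefore changes the length by $\mathcal O(h)$. Such portals occur only if $h>u=\Omega(\rho)$, and then $h=\mathcal O(\min\{h,h^2/\rho\})$.

After this replacement, the triangle inequality bounds the length of the route by that of
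$$c,\ a_1,\ a_2,\ a_4,\dots,a_u,\ y,\ b_u,\dots,b_4,\ b_2,\ b_1,\ x.$$
If $u<1$, this line is just $c,y,x$.

Project these points onto the line through $c$ and $x$. Since $m\ge8$, the projection of $a_v$ lies between $\frac{15}8\sqrt d\,v$ and $\frac{25}8\sqrt d\,v<\rho/5$ from $c$. The symmetric statement holds for $b_v$. The projection of $y$ is within $3\rho/32$ of the midpoint. The projections thus appear in order, and the projected lengths of the legs sum to $\rho$.

A leg with projected length $\sigma$ and sideways displacement $e$ has length at most $\sigma+e^2/(2\sigma)$. The leg entering $a_v$ and the leg leaving $b_v$ have $\sigma=\Omega(v)$ and $e=\mathcal O(v/m)$. The two legs at $y$ have $\sigma=\Omega(\rho)$ and, by (3), $e=\mathcal O(g)$. Using (3) again, the total excess is
$$\mathcal O(u/m^2+g^2/\rho)=\mathcal O(g^2/\rho)=\mathcal O(\min\{h,h^2/\rho\}).\qquad\square$$

### C.2 CHOOSING THE CUTS

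*Proof of Lemma 4.3.* Put $s=m^{d-1}$, $r=m^d$ and
$$\theta_i=\min\{s/i,\ sr/i^2\},\qquad\text{so that}\qquad\sum_i\theta_i\le s(2+\ln r).$$
A cut of a box $R$ *marks* $c_i$ if $c_i\in R$ and the cut passes within $\theta_i\ell(R)$ of $c_i$.

For any $a\geq0$, at most $4a$ half-integers lie within $a$ of a given integer. A uniformly random admissible cut therefore marks $c_i$ with probability at most $12\theta_i$. Call an admissible cut *good* if it marks at most $24s(2+\ln r)$ centers. By Markov's inequality, $R$ has at least $\ell(R)/6$ good cuts.

Build the tree from the root, choosing a uniformly random good cut in each box. If $R$ contains two lattice points at distance $\rho$, then conditioned on all earlier choices,
$$\Pr[\text{the cut of }R\text{ separates them}]\le6\rho/\ell(R).\tag{4}$$

*Portals.* Call a proper ancestor of $Q$ *close* if its cutting hyperplane passes within $D_Q=\ell(Q)/\eta$ of $Q$. Let $P_Q$ consist of $P_Q^0$, the midpoint $o_Q$, and all centers marked by the cuts of close ancestors.

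By (1), only $\mathcal O(\log(1/\eta))$ ancestors have $\ell\le16D_Q$. Among the larger ancestors, at most one per cutting direction is close. To see this, suppose $R'\subsetneq R$ are two of them with parallel cuts. The box $R'$ lies on one side of the cut of $R$, so the two cuts are at least $\ell(R')/4>4D_Q$ apart. Two close parallel cuts are at most $2D_Q+\ell(Q)\le3D_Q$ apart. This proves (i).

*Routes.* Consider a client $x$ assigned to $c_i$, at distance $\rho>0$.

Suppose first that the cut of $R_x$ marks $c_i$. Both points are within $\rho$ of this cut. So $R_x$ is a close ancestor of every box $Q$ on the path with $\ell(Q)\ge\eta\rho$, and in those boxes we use the portal $c_i$. In the smaller boxes we use $o_Q$. The smaller boxes form the two ends of the path, and by (1) their diameters sum to $\mathcal O(\eta\rho)$. Hence $L_x\le(1+\mathcal O(\eta))\rho$. Put $Z_x=0$.

Otherwise use the route of Lemma 4.2, and put $Z_x=\min\{h,h^2/\rho\}$ with $h=\ell(R_x)/m$. In both cases,
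$$L_x\le(1+\mathcal O(\eta))\rho+\mathcal O(Z_x)=\mathcal O(\ell(R_x)).$$

*Expected error.* If $i\le s$, then $\theta_i\ge1$, so $c_i$ is marked and $Z_x=0$. Now let $i>s$. The cut of $R_x$ passes within $\rho$ of $c_i$. If it does not mark $c_i$, then $\ell(R_x)<\rho/\theta_i$. Applying (4) along the chain of boxes $R$ that contain both points gives
$$\mathbb E[Z_x]\le\frac{6\rho}m\;\mathbb E\sum_{R:\ \ell(R)<\rho/\theta_i}\min\Big\{1,\frac{\ell(R)}{m\rho}\Big\}.$$
The ratios $\ell(R)/(m\rho)$ in this sum are less than $1/(m\theta_i)=\max\{i/r,(i/r)^2\}$, and by (1) they decay geometrically. For every outcome, the sum is therefore $\mathcal O(i/r)$ if $i\le r$, and $\mathcal O(1+\log(i/r))$ if $i>r$. Both bounds are $\mathcal O(\log(1+i/r))$. Summing over the clients gives $\mathbb E\sum_xZ_x=\mathcal O(E_m)$.

In the same way, (4) gives $\mathbb E[\ell(R_x)]\le6H\rho$, so $\mathbb E\sum_x\ell(R_x)\le6Hw$. By Markov's inequality, there is a tree for which both sums are at most three times their expectations. This tree satisfies (ii) and (iii). $\square$

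## D PTAS FOR ZIPFIAN $k$-MEDIAN

### D.1 THE DYNAMIC PROGRAM

*Proof of Theorem 5.1.* Each rule involves only a box and its children, so Algorithm 1 finds a certificate of least charge.

*Charges bound the cost.* Every beacon $(y,\lambda)$ of a certificate satisfies $\lambda\ge\mathrm{dist}(y,\mathcal P)$. This follows from the triangle inequality, by induction upward for the sets $I_Q$ and then downward for the sets $O_Q$. So $\mathrm{Cost}(X,\mathcal P)$ is at most the total charge. It remains to exhibit a cheap certificate.

*Rounding a beacon.* Suppose $(y,\lambda)$ satisfies $\sigma:=\max\{1,\|y-o_Q\|+\lambda\}\le2^J$. Take $g=2^j/\Lambda$, where $\sigma\le2^j<2\sigma$. Obtain $y'$ by rounding each coordinate of $y-o_Q$ toward zero to a multiple of $g$, and set $\lambda'=g(\lceil\lambda/g\rceil+d)$. Then $(y',\lambda')\in U_Q$, and
$$\lambda'\ge\lambda+\|y-y'\|,\qquad\lambda'+\|y-y'\|\le\lambda+6d\sigma/\Lambda.\tag{5}$$

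*Building the certificate.* Open the centers of the given clustering, and take the tree and portals of Lemma 4.3. For the boxes other than the root, construct the sets $I_Q$ from the bottom up, and then the sets $O_Q$ from the top down, as follows. For each $y\in P_Q$, let $\lambda$ be the least value that the relevant rule permits at $y$. If $\lambda$ exists and $\sigma\le2^J$, insert the rounded beacon. The lower bounds in the rules are 1-Lipschitz in $y$, so the first inequality in (5) shows that all rules hold.

Fix a client $x$ with route $c=y_0,y_1,\dots,y_t,x$, where $t\le2H$. Let $L_j$ be the length of the route up to $y_j$. Let $\Phi_0=\|\cdot-c\|$. For $j\ge1$, let $\Phi_j=F_{I_{Q_j}}$ if $c\in Q_j$, and $\Phi_j=F_{O_{Q_j}}$ otherwise. Put $S=2L_x+\sqrt d\,\ell(R_x)$. By Lemma 4.3(iii), $S=\mathcal O(\ell(R_x))$, so $2S\le2^J$ when $J_0$ is large enough. We claim that
$$\Phi_j(y_j)\le L_j+12djS/\Lambda.$$

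The claim holds for $j=0$. Assume it for $j-1$. The value $\lambda$ computed at $y_j$ then satisfies
$$\lambda\le\Phi_{j-1}(y_j)\le L_j+12d(j-1)S/\Lambda\le L_x+S,$$
where the last step uses $\Lambda\ge24dH$. Since $Q_j$ contains $c$ or $x$, we also have $\|y_j-o_{Q_j}\|\le L_x+\sqrt d\,\ell(R_x)$. Thus $\sigma\le2S$, so the rounded beacon was inserted. The second inequality in (5) now gives the claim for $j$.

The charge of $x$ is at most $\Phi_t(x)+1/\Lambda\le L_x+\mathcal O(H\ell(R_x)/\Lambda)$. Clients located at their centers are charged nothing. By Lemma 4.3, the total charge is at most
$$\sum_xL_x+\mathcal O(H^2w/\Lambda)\le(1+\mathcal O(\eta))w+\mathcal O(E_m).$$

*Running time.* There are at most $\Delta^{2d}$ boxes, and $|U_Q|=(H/\eta)^{\mathcal O(1)}$. The rules can be checked exactly by squaring, and all finite charges are multiples of $1/\Lambda$. The time is therefore $(H/\eta)^{\mathcal O(K)}\mathrm{poly}(n,\Delta)$. Since $H^K\le K!\,e^H$ and $e^H=\mathrm{poly}(\Delta)$, this is at most $(K/\eta)^{\mathcal O(K)}\mathrm{poly}(n,\Delta)$. Substituting the value of $K$ completes the proof. $\square$

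### D.2 ZIPFIAN COSTS

*Proof of Theorem 1.2.* Apply Theorem 5.1 to the optimal clustering of Definition 2.1. Since $\mathrm{OPT}\ge w_1\ge\gamma_1$, we have $w_i\le\gamma i^{-p}\,\mathrm{OPT}$. With $s=m^{d-1}$ and $r=sm$,
$$\frac{E_m}{\mathrm{OPT}}=\mathcal O\Big(\frac1{mr}\sum_{s<i\le r}i^{1-p}+\frac1m\sum_{i>r}i^{-p}\log\Big(1+\frac ir\Big)\Big).$$

Grouping the indices dyadically shows that the second term is $\mathcal O(r^{1-p}/m)=\mathcal O(s^{1-p}m^{-p})$. The first term is

- $\mathcal O(s^{1-p}m^{-p})$ if $p<2$,
- $\mathcal O(s^{-1}m^{-2}\log m)$ if $p=2$,
- $\mathcal O(s^{1-p}m^{-2})$ if $p>2$.

In all cases $E_m=\mathcal O(s^{-(p-1+\beta)}\log m)\cdot\mathrm{OPT}$.

Take $\eta$ to be a small constant multiple of $\varepsilon$. Choose $m$ so that $s=\Theta\big((\varepsilon^{-1}\log(1/\varepsilon))^{1/(p-1+\beta)}\big)$, with a sufficiently large constant. Theorem 5.1 then gives a $(1+\varepsilon)$-approximation in the stated time.

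For the continuous problem, scale the input by $\sigma=\lceil n^2/\varepsilon\rceil$ and let $T=[\sigma\Delta]^d$. Every optimal cluster has positive cost, so it contains two distinct clients. Hence $k\le n$, and $\mathrm{OPT}\ge\sigma$ after scaling.

The optimal centers lie in the convex hull of $X$. Move each to a nearest point of $T$, keeping the assignment and the order of the clusters. This changes the cluster costs by at most $\sqrt d\,n$ in total. The bound of Theorem 5.1 therefore grows by $\mathcal O(n\log(n+1))=\mathcal O(\varepsilon)\cdot\mathrm{OPT}$. The larger grid multiplies the running time by $\mathrm{poly}(n/\varepsilon)$. Dividing $\varepsilon$ by a constant finishes the proof. $\square$
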